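\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage}

\newcommand{\nats}{\mathbb{N}}
\renewcommand{\phi}{\varphi}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\F}{\mathop{\mathbf{F}\vphantom{a}}\nolimits}
\newcommand{\G}{\mathop{\mathbf{G}\vphantom{a}}\nolimits}
\newcommand{\X}{\mathop{\mathbf{X}\vphantom{a}}\nolimits}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\ap}{\mathrm{AP}}
\newcommand{\so}{\mathrm{Hyper^2LTL}}
\newcommand{\mm}{\mathrm{Hyper^2LTL_{mm}}}
\newcommand{\smallest}{{\curlyvee}}
\newcommand{\largest}{{\curlywedge}}
\newcommand{\pol}{{\bowtie}}
\newcommand{\oA}{\mathsf{A}}
\newcommand{\oE}{\mathsf{E}}
\newcommand{\shapes}{\mathcal{S}}
\newcommand{\tsys}{\mathfrak{T}}
\newcommand{\struc}{\mathfrak{A}}
\newcommand{\traces}{\mathrm{Tr}}
\newcommand{\FO}{\mathrm{FO}}
\newcommand{\pr}[1]{\mathtt{#1}}
\newcommand{\nm}[1]{\mathit{#1}}

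\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{The Complexity of Second-Order HyperLTL\\ for Every Prefix Class of First-Order Guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In guarded second-order HyperLTL, set quantifiers range over the minimal or the maximal sets of traces that satisfy a guard. For prenex guards with trace quantifiers only, we determine the complexity of satisfiability, finite-state satisfiability, and model-checking for both polarities and every quantifier prefix of the guard. Exactly five cases occur. For either polarity, one fixed guard with two quantifiers already yields truth in third-order arithmetic. In another case, model-checking lies strictly between second-order and third-order arithmetic.
\end{abstract}

\section{Introduction}

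HyperLTL~\cite{CFKMRS} specifies hyperproperties by quantifying over the traces of a system. To capture properties such as common knowledge, Beutner et al.~\cite{BFFM} added quantifiers over sets of traces and obtained the logic $\so$. They also proposed the fragment now called $\mm$. There, each set quantifier carries a formula, its \emph{guard}, and a \emph{polarity}, which says whether it ranges over the minimal or over the maximal sets satisfying the guard.

Frenkel and Zimmermann~\cite{FZ25} proved that satisfiability, finite-state satisfiability, and model-checking are equivalent to truth in third-order arithmetic for both logics. Regaud and Zimmermann~\cite[Theorem~1]{RZ} showed that a single polarity suffices for this. They also treated guards that describe certain least fixed points, for which satisfiability is $\Sigma^2_1$-complete under standard semantics and the other two problems are equivalent to truth in second-order arithmetic. These results are collected in the journal article~\cite{FRZ}. Subsequently, Finkbeiner et al.~\cite{FFR} obtained decidability by restricting the system to be tree-shaped or acyclic.

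The guards in the one-polarity lower bounds of~\cite{RZ} are large: each has a nested set quantifier and more than ten trace quantifiers. This leaves the question of which guards cause the third-order complexity. Quantifier prefixes are the usual way to locate such a boundary, and they have served this purpose for HyperLTL satisfiability~\cite{FH,MZ,Mittal}. We are not aware of an earlier classification of guards.

\subsection{Our Contributions}

We consider \emph{first-order} guards, i.e., prenex guards without set quantifiers, and leave the rest of the sentence unrestricted. In a guard for $X$, we write $\exists,\forall$ for trace quantifiers ranging over $X$ and $\oE,\oA$ for those ranging over another set, e.g., the model. The polarity and the resulting word form the \emph{shape} of the guard. We determine the complexity of all three problems for every set of shapes, under standard and under closed-world semantics (Theorem~\ref{thm_main}). Table~\ref{tab} shows the five types of shapes that arise.

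\begin{table}[h]
\centering
\caption{Complexity by type of shape (see Subsection~\ref{sec_shapes}). An entry is a class for which the problem is complete, or a problem to which it is equivalent. T2A, TFA, and T3A denote truth in second-order, fixed-point, and third-order arithmetic.}
\label{tab}
\smallskip
\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{llllll}
\toprule
 & & \multicolumn{2}{l}{Satisfiability} & Finite-state & Model-\\
Type & Smallest shapes & closed-world & standard & satisfiability & checking\\
\midrule
simple & empty prefix & $\Sigma^1_1$ & $\Sigma^2_1$ & $\Sigma^0_1$ & \textsc{Tower}\\
countable & min: $\exists\forall\exists$ & $\Sigma^2_1$ & $\Sigma^2_1$ & T2A & T2A\\
tree & max: $\forall\exists$ & $\Sigma^1_2$ & $\Sigma^2_1$ & T2A & T2A\\
game & max: $\forall\oA\exists$, $\oA\forall\exists$ & $\Sigma^1_2$ & $\Sigma^2_1$ & TFA & TFA\\
full & min: $\oA\exists$; max: $\forall\forall$, $\oA\oE\forall$, $\oA\exists\forall$ & T3A & T3A & T3A & T3A\\
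\bottomrule
\end{tabular}
\end{table}

The classification has the following consequences.
\begin{itemize}
\item The lower bounds of~\cite[Theorem~1]{RZ} hold, for either polarity, with \emph{one fixed guard that has two trace quantifiers}. Two propositions suffice and, for model-checking, so does one system with four vertices (Theorem~\ref{thm_full}). The number of quantifiers is optimal: with one-quantifier guards, model-checking is decidable.
\item The polarities are not symmetric. If a first-order guard quantifies only over the set it constrains, then model-checking reaches third-order arithmetic for maximal sets, but only second-order arithmetic for minimal sets.
\item Two degrees appear that do not occur among the completeness results of~\cite{FRZ}. One is $\Sigma^1_2$. The other is that of second-order arithmetic with fixed points, which lies strictly between second-order and third-order arithmetic.
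\item Under standard semantics, a set of shapes has the expressive power of all of $\so$ if and only if it contains a full shape (Theorem~\ref{thm_expr}). Here we allow Boolean connectives between quantifiers outside of guards. This gives a converse to the translation of $\mm$ into $\so$ from~\cite{BFFM}.
\end{itemize}
The least fixed point fragment restricts the quantifier-free part of its guards. It is therefore not a prefix class, and the results of~\cite{RZ} about it are complementary to ours.

We use several known ideas. The encoding of arithmetic by traces comes from~\cite{FZ17,FKTZ}. Marking traces to simulate arbitrary sets, and forcing a model to encode all sets of numbers, come from~\cite{FZ25,RZ}. Our treatment of minimal sets adapts the countable model property of HyperLTL~\cite{FZ17}. Stages and evaluation games are standard tools for inductive definitions~\cite{Mos}. The L\"owenheim--Skolem property of fixed-point logic is known~\cite{Flum,Gr}, and a $\Sigma^1_2$-completeness result for a fixed-point calculus was announced by Lubarsky~\cite{Lub}.

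\section{Preliminaries}
\label{sec_prel}

We work in ZFC, and countable sets may be finite. Let $\ap$ be a nonempty finite set of propositions. A trace is an element of $(2^\ap)^\omega$. A transition system $\tsys$ is a finite directed graph without sinks, with a set of initial vertices and with vertex labels from $2^\ap$. We write $\traces(\tsys)$ for the set of label sequences of its infinite paths from initial vertices. The system $\tsys_\ap$ has one initial vertex for each letter and all possible edges, so it generates every trace.

\subparagraph*{Second-Order HyperLTL.}
With $\pi$ ranging over trace variables, $X$ over set variables, and $\pr p$ over $\ap$, the syntax of $\so$ is
\[
\phi ::= \psi \mid \neg\phi \mid \phi\vee\phi \mid \exists\pi\in X.\ \phi \mid \exists X.\ \phi
\qquad
\psi ::= \pr p_\pi \mid \neg\psi \mid \psi\vee\psi \mid \X\psi \mid \psi\U\psi .
\]
The other connectives, $\F$, $\G$, and universal quantifiers are derived. A quantifier-free formula $\psi$ is evaluated as in LTL, reading synchronously the traces assigned to its variables. Set quantifiers range over the subsets of a \emph{universe} $U$. Under standard semantics, $U=(2^\ap)^\omega$.

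Two set variables are never bound: $X_a$ denotes the set of all traces, and $X_d$ denotes the set $T$ on which the formula is evaluated. A sentence has no other free variables. We write $T\models\phi$ if it is true on $T$, and $\tsys\models\phi$ if $\traces(\tsys)\models\phi$. HyperLTL consists of the prenex sentences whose only set variable is $X_d$. We rename bound variables apart, and we abbreviate $\G\bigwedge_{\pr p\in\ap}(\pr p_\pi\leftrightarrow\pr p_{\pi'})$ by $\pi=\pi'$.

In $\mm$, set quantifiers have the form $\exists(X,\pol,g).\ \phi$ or $\forall(X,\pol,g).\ \phi$, where the guard $g$ is a formula and $\pol\in\set{\smallest,\largest}$. Fix values for the free variables of $g$ other than $X$. A \emph{model} of $g$ is a subset of $U$ that satisfies $g$ as the value of $X$. A \emph{solution} is an inclusion-minimal model if $\pol=\smallest$, and an inclusion-maximal model if $\pol=\largest$. The quantifier ranges over the solutions.

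The grammar of~\cite{RZ} is prenex, with Boolean combinations as shorthands. As ranges can be empty, we keep the two versions apart. Our upper bounds hold for the syntax above, and our hardness results hold for prenex sentences (see Remark~\ref{rem_prenex}).

\subparagraph*{Closed-World Semantics.}
Under closed-world semantics~\cite{FZ25}, the variable $X_a$ is forbidden and $U=T$. On the set of all traces, the two semantics agree for $X_a$-free sentences.

\subparagraph*{Arithmetic.}
Second-order arithmetic over $(\nats,+,\cdot,<,\in)$ quantifies over numbers and sets of numbers. Third-order arithmetic also quantifies over families of such sets. Their sets of true sentences are T2A and T3A. The classes $\Sigma^1_1$ and $\Sigma^1_2$ are defined by formulas $\exists Y.\ \chi$ and $\exists Y.\ \forall Y'.\ \chi$, where $\chi$ has only number quantifiers. The class $\Sigma^2_1$ is defined by formulas $\exists\mathcal Y\subseteq 2^\nats.\ \chi$, where $\chi$ has only number and set quantifiers. We use the following standard facts (see~\cite{Rogers} for background).
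\begin{description}
\item[(F1)] For each of these three classes, the true sentences of the defining form constitute a set in that class. (One quantifies over a satisfaction relation for $\chi$.)
\item[(F2)] For every $L\in\Sigma^1_2$ there is a formula $\eta(n,Y,i,j)$ with only number quantifiers such that $n\in L$ if and only if, for some $Y$, the graph $\set{(i,j)\mid\eta(n,Y,i,j)}$ has no infinite walk. This is the tree normal form of $\Pi^1_1$.
\item[(F3)] Multiplication is definable from addition using set quantifiers. Indeed, the multiples of $i$ form the least set containing $0$ and closed under adding $i$. Then $i^2+i=\mathrm{lcm}(i,i+1)$ defines squaring, and $(i+j)^2=i^2+2ij+j^2$ defines products.
\end{description}

We also need \emph{fixed-point arithmetic}, i.e., second-order arithmetic with finitely iterated coinductive definitions (cf.~\cite{Mos}). An instance consists of formulas $\theta_1,\ldots,\theta_n$ and a sentence $\chi$ of second-order arithmetic with additional predicates $P_1,\ldots,P_n$, whose arguments are set variables. If $P_i$ has arity $k_i$, then the free variables of $\theta_i$ are among the set variables $Z_1,\ldots,Z_{k_i}$. The formula $\theta_i$ mentions only $P_1,\ldots,P_i$, and $P_i$ only positively. Once $P_1,\ldots,P_{i-1}$ are interpreted, $\theta_i$ defines a monotone operator $\Gamma_i$ on subsets of $(2^\nats)^{k_i}$. Then $P_i$ is interpreted as its greatest fixed point, which is the union of all $P$ with $P\subseteq\Gamma_i(P)$. TFA is the set of instances in which $\chi$ is true.

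\begin{lemma}
\label{lem_cert}
Let $\Gamma$ be a monotone operator on the subsets of a set $D$. Then $P\subseteq D$ is its greatest fixed point if and only if $P\subseteq\Gamma(P)$ and there is a well-founded relation $\prec$ on $D$ such that
\[
d\notin\Gamma(P\cup\set{e\mid e\not\prec d})\quad\text{for all } d\in D\setminus P.
\]
\end{lemma}

\begin{proof}
Let $P^*$ be the greatest fixed point. It is the limit of the decreasing sequence given by $D_0=D$, $D_{\alpha+1}=\Gamma(D_\alpha)$, and intersections at limit ordinals. Give rank $\alpha$ to the elements of $D_\alpha\setminus D_{\alpha+1}$, and let $e\prec d$ if both have a rank and that of $e$ is smaller. If $d$ has rank $\alpha$, then $P^*\cup\set{e\mid e\not\prec d}=D_\alpha$. So $P^*$ satisfies the condition.

Conversely, let $P$ and $\prec$ satisfy it. Then $P\subseteq P^*$. If $d$ were $\prec$-minimal in $P^*\setminus P$, we would have $P^*\subseteq P\cup\set{e\mid e\not\prec d}$. This gives $d\notin\Gamma(P^*)=P^*$, a contradiction.
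\end{proof}

\begin{proposition}
\label{prop_between}
TFA is in $\Sigma^2_1$, and its Turing degree is strictly between those of T2A and T3A.
\end{proposition}

\begin{proof}
Relations on tuples of sets can be encoded by families of sets. Well-foundedness of such a relation is a second-order statement, since an infinite sequence of tuples is encoded by one set. So Lemma~\ref{lem_cert} turns an instance into an equivalent $\Sigma^2_1$ sentence. Thus TFA reduces to T3A and, by (F1), belongs to $\Sigma^2_1$. Every set computable from TFA is therefore definable in third-order arithmetic, whereas T3A is not, by Tarski's theorem.

Now consider Tarski's clauses for second-order formulas in negation normal form. They define a positive operator on pairs consisting of a formula and an assignment, both encoded by sets. By induction on formulas, its only fixed point is the satisfaction relation. So T2A is definable in fixed-point arithmetic, and hence so is its Turing jump. The jump of T2A thus reduces to TFA.
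\end{proof}

\subparagraph*{Problem Statement.}
Satisfiability asks whether a sentence $\phi$ holds on some set of traces. Finite-state satisfiability asks whether it holds on some transition system, and model-checking whether it holds on a given one. The set $\ap$ is part of the input. Reductions between undecidable problems are computable many-one reductions unless stated otherwise. We rely on the following known bounds.
\begin{itemize}
\item For $\mm$, under both semantics, all three problems reduce to T3A in polynomial time~\cite{FZ25,FRZ}. The translation is compositional, so it covers Boolean combinations.
\item For HyperLTL, satisfiability is $\Sigma^1_1$-hard~\cite{FKTZ}, finite-state satisfiability is $\Sigma^0_1$-hard~\cite{FH,FKTZ}, and model-checking is \textsc{Tower}-hard~\cite{Rabe,MZ}.
\end{itemize}

\section{Prefix Classes of Guards}

\subsection{Syntax and Semantics}
\label{sec_shapes}

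A guard for $X$ is \emph{first-order} if it consists of trace quantifiers followed by a quantifier-free formula. It may mention trace and set variables that are bound further out. A quantifier of the guard is \emph{inner} if it ranges over $X$, and \emph{outer} otherwise. Writing $\exists,\forall$ for inner and $\oE,\oA$ for outer quantifiers, we obtain a word $w\in\set{\exists,\forall,\oE,\oA}^*$. With the polarity, it forms the \emph{shape} $(\pol,w)$. For a set $\shapes$ of shapes, $\mm[\shapes]$ consists of the sentences whose guards are all first-order with shapes in $\shapes$.

We say that $w$ \emph{contains} $v$ if $v$ is a subsequence of $w$, not necessarily contiguous. We call $w$ \emph{anchored} if it has an inner quantifier and the first such is $\exists$. The \emph{type} of a shape is given by the first applicable clause below.
\begin{itemize}
\item $(\largest,w)$ is \emph{full} if $w$ contains $\forall\forall$, $\oA\oE\forall$, or $\oA\exists\forall$. It is a \emph{game} shape if $w$ contains $\forall\oA\exists$ or $\oA\forall\exists$. It is a \emph{tree} shape if $w$ contains $\forall\exists$. Otherwise, it is \emph{simple}.
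\item $(\smallest,w)$ is \emph{full} if $w$ is anchored and contains $\oA\exists$. It is \emph{countable} if $w$ is anchored and contains $\forall\exists$ (and thus $\exists\forall\exists$). Otherwise, it is \emph{simple}.
\end{itemize}

\begin{theorem}
\label{thm_main}
Let $\shapes$ be a nonempty decidable set of shapes. For each column of Table~\ref{tab}, the complexity of the problem for $\mm[\shapes]$ is the highest entry among the types occurring in $\shapes$. The last two columns hold under both semantics.
\end{theorem}

Full shapes are treated in Section~\ref{sec_full} and the others in Section~\ref{sec_rest}. Two remarks apply to all lower bounds.

\begin{remark}
\label{rem_pad}
If $w$ contains $v$, then a guard with prefix $v$ can be padded to prefix $w$ by vacuous quantifiers, the new outer ones ranging over $X_d$. Suppose that all outer ranges are nonempty. Then padding preserves the nonempty models. For polarity $\largest$, it thus preserves the nonempty solutions, and all solutions if there is a nonempty model. If $v$ and $w$ are both anchored, then $\emptyset$ is a model of neither guard, and again all solutions are preserved. So it suffices to give guards of the smallest shapes in Table~\ref{tab}.
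\end{remark}

\begin{remark}
\label{rem_prenex}
Each sentence in our hardness proofs is a (possibly empty) block of existential set quantifiers followed by a body. We tacitly put a vacuous $\exists\pi\in X_d$ in front, and a vacuous $\exists\pi\in X$ after each set quantifier of the block. This excludes only empty sets, which we never use as witnesses. After that, no quantifier of the body will have an empty range. So the usual prenexing rules are sound.
\end{remark}

\subsection{Encoding Arithmetic}
\label{sec_enc}

A trace $t$ \emph{encodes} the set $\set{i\mid\pr x\in t(i)}$, and it is \emph{marked} if $\pr m\in t(0)$. We define
\begin{align*}
\pi\approx\pi' &\ =\ \G(\pr x_\pi\leftrightarrow\pr x_{\pi'}),\\
\nm{num}(\pi) &\ =\ \neg\pr x_\pi\U(\pr x_\pi\wedge\X\G\neg\pr x_\pi),\\
\nm{succ}(\pi,\pi') &\ =\ \nm{num}(\pi)\wedge\nm{num}(\pi')\wedge\F(\pr x_\pi\wedge\X\pr x_{\pi'}),\\
\phi_{\nm{num}} &\ =\ (\exists\pi\in X_d.\ \nm{num}(\pi)\wedge\pr x_\pi)\wedge(\forall\pi\in X_d.\ \exists\pi'\in X_d.\ \nm{num}(\pi)\rightarrow\nm{succ}(\pi,\pi')).
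\end{align*}
Thus $T\models\phi_{\nm{num}}$ if and only if every singleton is encoded by a trace of $T$.

As in~\cite{RZ}, a translation $\nm{hyp}$ maps formulas of arithmetic to temporal formulas. It commutes with Boolean connectives. A quantifier over a set $Y$ becomes one over $\pi_Y\in X_d$. A quantifier over a number $y$ becomes one over $\pi_y\in X_d$, relativized to $\nm{num}(\pi_y)$. Finally,
\[
\nm{hyp}(y\in Y)=\F(\pr x_{\pi_y}\wedge\pr x_{\pi_Y})
\qquad\text{and}\qquad
\nm{hyp}(y<y')=\F(\pr x_{\pi_y}\wedge\X\F\pr x_{\pi_{y'}}).
\]
We treat $+$ and $\cdot$ as ternary relations, and each proof below says how the remaining atoms are translated. Number quantifiers are simulated correctly if $T\models\phi_{\nm{num}}$. Set quantifiers are simulated correctly if every subset of $\nats$ is encoded in $T$.

To enforce the latter, call $T$ \emph{saturated} if every subset of $\nats$ is encoded both by a marked and by an unmarked trace of $T$. For a guard $g$ with polarity $\pol$, let
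\begin{align*}
\phi_{\nm{sat}}^g={}&\phi_{\nm{num}}\wedge\big(\forall\pi\in X_d.\ \exists\pi'\in X_d.\ \pi\approx\pi'\wedge(\pr m_\pi\leftrightarrow\neg\pr m_{\pi'})\big)\wedge{}\\
&\forall(X,\pol,g).\ \exists\rho\in X_d.\ \forall\pi\in X.\ \nm{num}(\pi)\rightarrow\big(\pr m_\pi\leftrightarrow\F(\pr x_\pi\wedge\pr x_\rho)\big).
\end{align*}

\begin{lemma}
\label{lem_sat}
Assume the following whenever $T\models\phi_{\nm{num}}$.
\begin{description}
\item[(C1)] Every solution of $g$ contains, for each $n$, exactly one trace encoding $\set n$.
\item[(C2)] If $t_n\in T$ encodes $\set n$ for each $n$, then some solution contains all the $t_n$.
\end{description}
Then $T\models\phi_{\nm{sat}}^g$ if and only if $T$ is saturated.
\end{lemma}

\begin{proof}
Let $T\models\phi_{\nm{sat}}^g$ and $S\subseteq\nats$. By the first two conjuncts, there are $t_n\in T$ encoding $\set n$ such that $t_n$ is marked exactly when $n\in S$. Applied to a solution given by (C2), the third conjunct yields a trace of $T$ encoding $S$. The second conjunct yields one with the opposite mark.

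Conversely, a saturated $T$ satisfies the first two conjuncts. Given a solution, choose $\rho$ to encode the set of those $n$ for which the trace given by (C1) is marked.
\end{proof}

\section{Full Shapes}
\label{sec_full}

For the shapes $(\largest,\forall\forall)$ and $(\smallest,\oA\exists)$, the next theorem strengthens the two parts of~\cite[Theorem~1]{RZ}.

\begin{theorem}
\label{thm_full}
Let $\ap=\set{\pr x,\pr m}$. For every full shape there are a guard $g$ of that shape and a polynomial-time translation of sentences $\chi$ of third-order arithmetic into prenex $X_a$-free sentences $\phi_\chi$ over $\ap$ with the following properties. Up to renaming, $g$ is the only guard in $\phi_\chi$. Under either semantics, $\tsys_\ap\models\phi_\chi$ if $\chi$ is true, and $\phi_\chi$ is unsatisfiable if $\chi$ is false.
\end{theorem}

The idea is that a guard of a full shape can select one representative from each class of an equivalence relation. The marks of the representatives then describe an arbitrary set of classes.

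\begin{lemma}
\label{lem_trans}
Let $\sim$ be an equivalence relation on traces defined by a quantifier-free formula, and let $Z\in\set{X_d,X_a}$. For every full shape there is a guard of that shape, with free variables among $X$ and $Z$, such that the following holds whenever the value $D\subseteq U$ of $Z$ is nonempty. Here a class is called relevant if it meets $D$.
\begin{enumerate}
\item Every solution contains exactly one trace from each relevant class.
\item Every subset of $D$ with at most one trace per class is contained in a solution.
\end{enumerate}
In particular, solutions exist and are nonempty.
\end{lemma}

\begin{proof}
Let $\psi$ be $\pi\sim\rho\wedge(\pi'\sim\rho\rightarrow\pi'=\pi)$. We give a guard for each of the four smallest shapes.
\begin{itemize}
\item $(\largest,\forall\forall)$: take $\forall\pi\in X.\ \forall\pi'\in X.\ \pi\sim\pi'\rightarrow\pi=\pi'$. The solutions are the subsets of $U$ with exactly one trace from each class that meets $U$.
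\item $(\smallest,\oA\exists)$: take $\forall\rho\in Z.\ \exists\pi\in X.\ \pi\sim\rho$. The solutions are the subsets of $U$ with exactly one trace from each relevant class and no other traces.
\item $(\largest,\oA\exists\forall)$: take $\forall\rho\in Z.\ \exists\pi\in X.\ \forall\pi'\in X.\ \psi$. The solutions are the sets consisting of one trace of $U$ from each relevant class and all traces of $U$ in the other classes.
\item $(\largest,\oA\oE\forall)$: take $\forall\rho\in Z.\ \exists\pi\in Z.\ \forall\pi'\in X.\ \psi$. The solutions are as in the previous case, except that the representatives of the relevant classes belong to $D$.
\end{itemize}
The first claim is now immediate. For the second, extend the given set to a system of representatives for $D$. In each case, such a system lies in a solution. All other full shapes are obtained by padding as in Remark~\ref{rem_pad}, using $Z$ as the outer range.
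\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_full}]
We first eliminate multiplication from $\chi$ by (F3). Then we eliminate addition: we have $i+j=k$ if and only if $j\le k$ and $\set{j,k}$ belongs to every family that contains $\set{0,i}$ and is closed under $S\mapsto\set{n+1\mid n\in S}$. Both steps replace atoms by fixed formulas. Afterwards, $\chi$ uses only $<$ and $\in$.

Let $g$ be the guard of Lemma~\ref{lem_trans} for $\approx$ and $Z=X_d$. It satisfies (C1) and (C2). We extend $\nm{hyp}$ by turning a quantifier over a family $\mathcal Y$ into a quantifier of the same kind over a set $X_{\mathcal Y}$ guarded by $g$, and by
\[
\nm{hyp}(Y\in\mathcal Y)=\exists\pi\in X_{\mathcal Y}.\ \pr m_\pi\wedge\pi\approx\pi_Y.
\]
Let $\phi_\chi=\phi_{\nm{sat}}^g\wedge\nm{hyp}(\chi)$, prenexed according to Remark~\ref{rem_prenex}.

Let $T$ be saturated. A solution of $g$ represents the family of sets encoded by its marked traces. Every family $\mathcal Y$ is represented. To see this, choose for each $S\subseteq\nats$ a trace of $T$ that encodes $S$ and is marked exactly when $S\in\mathcal Y$. By Lemma~\ref{lem_trans}, some solution contains these traces, and it contains no others because all classes are relevant. By induction on subformulas, $T\models\nm{hyp}(\chi)$ if and only if $\chi$ is true. The theorem now follows from Lemma~\ref{lem_sat}, as $\traces(\tsys_\ap)$ is saturated.
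\end{proof}

\section{The Remaining Shapes}
\label{sec_rest}

\subsection{Upper Bounds}

We show that the solutions of all other guards have simple descriptions. Fix values for the free variables of a guard other than $X$. A family $\mathcal B$ of subsets of $U$ is a \emph{basis} if every model contains a model from $\mathcal B$ (for polarity $\smallest$), or is contained in one (for polarity $\largest$). The solutions are then exactly the minimal, respectively maximal, sets among the models in $\mathcal B$.

\begin{lemma}
\label{lem_min}
Consider a guard of shape $(\smallest,w)$.
\begin{enumerate}
\item If $w$ is not anchored, then $\set\emptyset$ is a basis.
\item If $w$ is anchored and the shape is simple, then the sets $\set{p_1,\ldots,p_\ell}$ with $p_1,\ldots,p_\ell\in U$ form a basis, where $\ell$ is the number of occurrences of $\exists$ in $w$.
\item If the shape is countable, then the countable subsets of $U$ form a basis.
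\end{enumerate}
\end{lemma}

\begin{proof}
1.) If there is no inner quantifier, the guard does not depend on $X$. Otherwise, the subformula beginning with the first inner quantifier is true for $X=\emptyset$ under every assignment. The preceding quantifiers do not depend on $X$, so $\emptyset$ is a model if any set is.

2.) and 3.) As $w$ does not contain $\oA\exists$, we have $w=uv$, where $u\in\set{\exists,\forall,\oE}^*$ ends with the last $\exists$ of $w$. Let $M$ be a model, and fix Skolem functions for the existential quantifiers of $u$. All their arguments range over $M$. Let $M'\subseteq M$ be the least set closed under the Skolem functions of the inner existential quantifiers, including the nullary ones. Then $M'$ is countable. In the simple case, $u$ has no universal quantifier, so $M'$ consists of the values of $\ell$ constants.

For arguments from $M'$, the same functions yield inner witnesses in $M'$ and outer witnesses in their unchanged ranges. The subformula with prefix $v$ holds for $X=M$ under the resulting assignments. It has no inner existential quantifier, so it also holds for $X=M'$. Hence $M'$ is a model.
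\end{proof}

Now let $(\largest,w)$ be a shape that is not full. If $w$ has no $\forall$, then the guard is monotone in $X$ and $\set U$ is a basis. Otherwise, as the three forbidden subsequences are absent,
\[
w=u\,\oA^r\,\forall\,v\qquad\text{with } u\in\set{\exists,\oE}^*,\ r\ge0,\ v\in\set{\exists,\oE,\oA}^*.
\]
Adjacent universal quantifiers commute. So the guard is equivalent to the block $u$, binding a tuple $\bar p$, followed by $\forall\pi\in X.\ \gamma(X,\bar p,\pi)$, where $\gamma$ has prefix $\oA^r v$. The variable $X$ occurs only positively in $\gamma$. Hence
\[
\Gamma_{\bar p}(M)=\set{t\in U\mid\gamma(M,\bar p,t)\text{ holds}}
\]
defines a monotone operator. Let $G_{\bar p}$ be its greatest fixed point.

\begin{lemma}
\label{lem_max}
The sets $G_{\bar p}$ with $\bar p\in U^{|u|}$ form a basis. For a simple shape, $G_{\bar p}=\Gamma_{\bar p}(\emptyset)$. For a tree shape, $G_{\bar p}$ is the union of the countable sets $C$ with $C\subseteq\Gamma_{\bar p}(C)$.
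\end{lemma}

\begin{proof}
Let $M$ be a model with witnesses $\bar p$ for $u$. Then $M\subseteq\Gamma_{\bar p}(M)$, so $M\subseteq G_{\bar p}$. Thus $G_{\bar p}$ contains the inner witnesses, and it is a model with the same witnesses.

For a simple shape, $X$ does not occur in $\gamma$. For a tree shape, the last $\exists$ of $w$ follows the $\forall$, so no $\oA$ precedes it. Thus all inner quantifiers of $\gamma$ lie in an initial existential block. Each $t\in G_{\bar p}$ therefore has a finite set $W_t\subseteq G_{\bar p}$ with $t\in\Gamma_{\bar p}(W_t)$. The closure $C$ of $\set t$ under $s\mapsto W_s$ is countable and satisfies $C\subseteq\Gamma_{\bar p}(C)$. Conversely, every set with the latter property is contained in $G_{\bar p}$.
\end{proof}

These bases allow us to remove the set quantifiers. Fix one of the two semantics. Let $\struc_T$ be the structure with domain $U$, the unary relation $T$, and all relations on $U$ defined by quantifier-free formulas. We write $\FO$ for first-order logic over this signature. The logic $\FO[c]$ has a second sort of variables, ranging over countable subsets of $U$. In $\FO[\nu]$ and $\FO[c,\nu]$, a sentence is preceded by finitely many greatest fixed point definitions, as in fixed-point arithmetic, with arguments of any available sort.

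\begin{lemma}
\label{lem_elim}
Given a sentence $\phi$ whose guards are first-order and not full, one can compute $\phi'\in\FO[c,\nu]$ such that, for all $T$, we have $T\models\phi$ if and only if $\struc_T\models\phi'$. One can take $\phi'\in\FO[\nu]$ if no shape is countable, and $\phi'\in\FO[c]$ if there is no game shape. If all shapes are simple, one can compute $\phi'\in\FO$ in elementary time.
\end{lemma}

\begin{proof}
Read set variables as unary predicates and trace quantifiers as relativized quantifiers. We remove the set quantifiers from the outside in. When we reach $\exists(X,\pol,g).\ \phi_0$, the outer ranges in $g$ are given by formulas that do not mention $X$. Let $\bar z$ list the free variables of $g$ other than $X$.

We claim that some formula $\delta(\bar z,\bar p,\pi)$ defines a basis $\set{B_{\bar p}}$ as $\bar p$ varies. For simple shapes, Lemmas~\ref{lem_min} and~\ref{lem_max} and the basis $\set U$ provide $\delta$ with no new fixed points and no new variables of the second sort. For a countable shape, $\bar p$ is one variable $C$ of the second sort and $\delta$ is $\pi\in C$. For tree and game shapes, $\delta$ is a new predicate $P(\bar z,\bar p,\pi)$. Its defining formula is $\gamma$ with each atom $X(\pi')$ replaced by $P(\bar z,\bar p,\pi')$. This formula is positive in $P$ and otherwise uses only earlier predicates. It leaves $\bar z$ and $\bar p$ unchanged, so the sections of $P$ are the sets $G_{\bar p}$. For a tree shape, Lemma~\ref{lem_max} offers the alternative $\exists C.\ \pi\in C\wedge C\subseteq\Gamma_{\bar p}(C)$.

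Now replace the quantified formula by the following statement: there is a $\bar p$ such that $B_{\bar p}$ satisfies $g$ and $\phi_0$, and no $B_{\bar q}$ that satisfies $g$ is strictly smaller (for $\smallest$) or strictly larger (for $\largest$). This is equivalent by the basis property. Each step increases the size polynomially, so the total cost is elementary.
\end{proof}

\begin{lemma}
\label{lem_upper}
The upper bounds of Theorem~\ref{thm_main} hold if $\shapes$ has no full shape.
\end{lemma}

\begin{proof}
Let $\phi'$ be given by Lemma~\ref{lem_elim}.

\emph{Finite-state satisfiability and model-checking.}
Quantifier-free formulas and membership in $\traces(\tsys)$ are expressible in the monadic second-order theory of $(\nats,<)$, which is decidable in \textsc{Tower} by B\"uchi's procedure~\cite{Buchi}. So for $\phi'\in\FO$, model-checking is in \textsc{Tower}. Enumerating transition systems places finite-state satisfiability in $\Sigma^0_1$.

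In general, we code traces and countable sets of traces by subsets of $\nats$, using a pairing function. Quantifier-free formulas and membership become arithmetical. Membership in $\traces(\tsys)$ is second-order definable, uniformly in a code of $\tsys$. We restrict all quantifiers and all fixed point arguments to codes of objects over $U$. A countable set has several codes, but this is harmless: by transfinite induction, starting from all tuples of codes, each stage of a fixed point iteration consists of all codes of the tuples in the original stage. This reduces model-checking to TFA, and to T2A if $\phi'\in\FO[c]$. For finite-state satisfiability, we pass the code of $\tsys$ to every predicate as an extra argument and quantify it existentially in the final sentence.

\emph{Satisfiability is in $\Sigma^2_1$ under both semantics.}
We use the same coding, now with a third-order variable for $T$. We existentially quantify $T$, the fixed points $P_i$, and relations $\prec_i$. We then state the conditions of Lemma~\ref{lem_cert} and the final sentence of $\phi'$. As in Proposition~\ref{prop_between}, the result is a $\Sigma^2_1$ sentence, and (F1) applies.

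\emph{Closed-world satisfiability without countable shapes.}
Here $\phi'\in\FO[\nu]$ and $U=T$. By Lemma~\ref{lem_cert}, we can compute a first-order sentence $\phi^*$ with the following property: $T\models\phi$ if and only if $\struc_T$ has an expansion by relations $P_i$ and $\prec_i$ that satisfies $\phi^*$ and in which each $\prec_i$ is well-founded as a relation on tuples.

Take a countable elementary substructure of such an expansion, with domain $T'$. Its reduct is $\struc_{T'}$, because quantifier-free formulas depend only on the traces involved. It satisfies $\phi^*$, and restrictions of well-founded relations are well-founded. Hence $T'\models\phi$.

So $\phi$ is satisfiable if and only if some subset of $\nats$ codes a countable set of traces together with such an expansion. Satisfaction of $\phi^*$ is arithmetical in this code, and well-foundedness is $\Pi^1_1$. By (F1), the problem is in $\Sigma^1_2$. If all shapes are simple, there are no relations $\prec_i$ and we obtain $\Sigma^1_1$.
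\end{proof}

\subsection{Lower Bounds for Satisfiability}

Following~\cite{FKTZ}, we store relations in the model. A trace \emph{carries} $(i,j,k)$ if the propositions $\pr a,\pr b,\pr c$ hold exactly at positions $i,j,k$, respectively. Let $\nm{triple}(\pi)$ say that each of them holds exactly once, and let
\[
\nm{match}(\pi,y_1,y_2,y_3)=\nm{triple}(\pi)\wedge\F(\pr a_\pi\wedge\pr x_{\pi_{y_1}})\wedge\F(\pr b_\pi\wedge\pr x_{\pi_{y_2}})\wedge\F(\pr c_\pi\wedge\pr x_{\pi_{y_3}}).
\]
For $\pr r\in\set{\pr{add},\pr{mult},\pr{e}}$, let $R_{\pr r}$ be the set of triples carried by traces $t\in T$ with $\pr r\in t(0)$. We put
\[
\nm{hyp}(R_{\pr r}(y_1,y_2,y_3))=\exists\pi\in X_d.\ \pr r_\pi\wedge\nm{match}(\pi,y_1,y_2,y_3).
\]
The graphs of addition and multiplication are the only relations satisfying, for all $i,j,k$,
\begin{align*}
R_{\pr{add}}(i,0,k)&\leftrightarrow k=i, & R_{\pr{add}}(i,j+1,k)&\leftrightarrow k>0\wedge R_{\pr{add}}(i,j,k-1),\\
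R_{\pr{mult}}(i,0,k)&\leftrightarrow k=0, & R_{\pr{mult}}(i,j+1,k)&\leftrightarrow\exists k'.\ R_{\pr{mult}}(i,j,k')\wedge R_{\pr{add}}(k',i,k).
\end{align*}
These conditions are first-order over $<$. Let $\phi_{\nm{arith}}$ be the conjunction of their translations and $\phi_{\nm{num}}$. In this subsection, $\nm{hyp}$ reads $+$ and $\cdot$ as $R_{\pr{add}}$ and $R_{\pr{mult}}$. Let $T_0$ be the set of all traces $t$ such that $t$ carries a triple $(i,j,i+j)$ if $\pr{add}\in t(0)$, and a triple $(i,j,ij)$ if $\pr{mult}\in t(0)$. Then $T_0\models\phi_{\nm{arith}}$.

The first part of the next lemma is essentially the lower bound for HyperQPTL~\cite{RZqptl}.

\begin{lemma}
\label{lem_s21}
Satisfiability is $\Sigma^2_1$-hard under standard semantics without any set quantifiers, and under closed-world semantics for every countable shape.
\end{lemma}

\begin{proof}
Let $L=\set{n\mid\exists\mathcal Y.\ \chi(n,\mathcal Y)}$ be in $\Sigma^2_1$. With a fresh proposition $\pr y$, translate $Y\in\mathcal Y$ by $\exists\pi\in X_d.\ \pr y_\pi\wedge\pi\approx\pi_Y$. Consider
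\[
\phi_n=\phi_{\nm{all}}\wedge\phi_{\nm{arith}}\wedge\nm{hyp}(\chi(n,\mathcal Y)).
\]
Under standard semantics, $\phi_{\nm{all}}$ is $\forall\rho\in X_a.\ \exists\pi\in X_d.\ \pi\approx\rho$. Under closed-world semantics, it is $\phi^g_{\nm{sat}}$ for polarity $\smallest$ and
\[
g=\exists\pi_0\in X.\ \forall\pi\in X.\ \exists\pi'\in X.\ \pr x_{\pi_0}\wedge\nm{succ}(\pi,\pi').
\]
A set is a model of $g$ if and only if its traces encode precisely the singletons. The solutions are the models with one trace per singleton, so (C1) and (C2) hold. To meet Remark~\ref{rem_prenex}, we precede $\phi_n$ in this case by a vacuous existential set quantifier guarded by $g$.

In both cases, a model of $\phi_n$ encodes every subset of $\nats$. The family of sets encoded by its traces with $\pr y\in t(0)$ then witnesses $n\in L$. Conversely, let $\mathcal Y$ witness $n\in L$. Remove from $T_0$ the traces $t$ with $\pr y\in t(0)$ that encode a set outside $\mathcal Y$. The result is saturated and satisfies $\phi_n$.
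\end{proof}

\begin{lemma}
\label{lem_s12}
Closed-world satisfiability is $\Sigma^1_2$-hard for every tree shape and every game shape.
\end{lemma}

\begin{proof}
All these shapes contain $\forall\exists$. Let $L$ and $\eta$ be as in (F2), let $\nm{edge}(\pi)=\pr e_\pi\wedge\nm{triple}(\pi)$, and let
\[
g=\forall\pi\in X.\ \exists\pi'\in X.\ \nm{edge}(\pi)\rightarrow\big(\nm{edge}(\pi')\wedge\F(\pr b_\pi\wedge\pr a_{\pi'})\big).
\]
View a trace of $T$ that satisfies $\nm{edge}$ and carries $(i,j,k)$ as an edge from $i$ to $j$. In a model of $g$, every edge is continued by an edge. So the unique solution consists of the traces of $T$ that are not edges and the edges that start an infinite walk. Let $\phi_n$ be
\[
\exists(X,\largest,g).\ (\forall\pi\in X.\ \neg\nm{edge}(\pi))\wedge\phi_{\nm{arith}}\wedge\nm{hyp}\big(\exists Y.\ \forall i,j,k.\ R_{\pr e}(i,j,k)\leftrightarrow\eta(n,Y,i,j)\big).
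\]
In a model of $\phi_n$, some trace encodes a set $Y$ for which $\eta$ defines exactly the edges in the model. Here we use that $\eta$ has only number quantifiers. By the first conjunct there is no infinite walk, so $n\in L$.

Conversely, let $Y$ witness $n\in L$. Remove from $T_0$ all edges from $i$ to $j$ for which $\eta(n,Y,i,j)$ fails. The remaining set satisfies $\phi_n$, and the solution of $g$ is nonempty.
\end{proof}

\subsection{Lower Bounds for Finite-State Satisfiability and Model-Checking}

It suffices to prove hardness of model-checking on $\tsys_\ap$ for $X_a$-free sentences. As in~\cite{RZ}, the reason is that the trace set of a transition system is topologically closed.

\begin{lemma}
\label{lem_dense}
Given $\ap$ with $\pr x\in\ap$, one can compute a sentence $\phi_{\nm{dense}}$, with $X_d$ as its only set variable, such that $\tsys\models\phi_{\nm{dense}}$ if and only if $\traces(\tsys)=(2^\ap)^\omega$.
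\end{lemma}

\begin{proof}
Take the conjunction of $\phi_{\nm{num}}$ and, for each letter $\sigma\subseteq\ap$,
\[
\forall\pi\in X_d.\ \forall\rho\in X_d.\ \exists\pi'\in X_d.\ \nm{num}(\rho)\rightarrow
\Big(\bigwedge_{\pr p\in\ap}(\pr p_\pi\leftrightarrow\pr p_{\pi'})\Big)\U\Big(\pr x_\rho\wedge\bigwedge_{\pr p\in\sigma}\pr p_{\pi'}\wedge\bigwedge_{\pr p\notin\sigma}\neg\pr p_{\pi'}\Big).
\]
The set of all traces satisfies it. In any model, a prefix of a trace followed by $\sigma$ is again a prefix of a trace. So all finite words are prefixes of traces. By K\"onig's lemma, a transition system with this property generates every trace.
\end{proof}

So an $X_a$-free sentence holds on $\tsys_\ap$ if and only if it is finite-state satisfiable after conjoining $\phi_{\nm{dense}}$ to its body. This is true under both semantics. For the rest of the subsection, $T$ is the set of all traces.

\begin{lemma}
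\label{lem_t2a}
For every countable shape and every tree shape, T2A reduces to model-checking $X_a$-free sentences on $\tsys_\ap$.
\end{lemma}

\begin{proof}
Define $f\colon\nats^3\to\nats^3$ by
\[
f(i,j+1,k)=(i+1,j,k)\qquad\text{and}\qquad f(i,0,k)=(0,i+1,k+1).
\]
The orbit of $(0,0,0)$ is the graph of addition. Also, $f$ strictly increases $(k,i)$ in the lexicographic order. Let $\nm{zero}(\pi)=\nm{triple}(\pi)\wedge\pr a_\pi\wedge\pr b_\pi\wedge\pr c_\pi$. The function $f$ is expressed by
\begin{align*}
\nm{next}(\pi,\pi')=\nm{triple}(\pi)\wedge\nm{triple}(\pi')\wedge\big[&\big(\F(\pr a_\pi\wedge\X\pr a_{\pi'})\wedge\F(\pr b_{\pi'}\wedge\X\pr b_\pi)\wedge\F(\pr c_\pi\wedge\pr c_{\pi'})\big)\vee{}\\
&\big(\pr b_\pi\wedge\pr a_{\pi'}\wedge\F(\pr a_\pi\wedge\X\pr b_{\pi'})\wedge\F(\pr c_\pi\wedge\X\pr c_{\pi'})\big)\big].
\end{align*}
Consider the guards
\begin{align*}
g_\smallest&=\exists\pi_0\in X.\ \forall\pi\in X.\ \exists\pi'\in X.\ \nm{zero}(\pi_0)\wedge\nm{next}(\pi,\pi'),\\
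g_\largest&=\forall\pi\in X.\ \exists\pi'\in X.\ \nm{zero}(\pi)\vee\nm{next}(\pi',\pi).
\end{align*}
A model of $g_\smallest$ has a trace for every triple of the orbit, and one trace per such triple already forms a model. A model of $g_\largest$ has only traces carrying triples of the orbit, by induction on $(k,i)$, and the set of all such traces is a model. So both guards have solutions, and the traces of any solution carry exactly the graph of addition.

Given a second-order sentence $\chi$, eliminate multiplication by (F3). Translate $y_1+y_2=y_3$ by $\exists\pi\in X.\ \nm{match}(\pi,y_1,y_2,y_3)$. Then $\chi$ is true if and only if $\tsys_\ap\models\exists(X,\pol,g_\pol).\ \nm{hyp}(\chi)$.
\end{proof}

For game shapes, we let guards solve the evaluation games of fixed point definitions. The difficulty is that a guard with prefix $\forall\oA\exists$ can consult only one earlier set, and only negatively. We therefore keep all relations computed so far, and their complements, in a single set.

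\begin{lemma}
\label{lem_tfa}
For every game shape, TFA reduces to model-checking $X_a$-free sentences on $\tsys_\ap$, where $\ap$ depends on the instance.
\end{lemma}

\begin{proof}
As adjacent universal quantifiers commute, it suffices to treat $\forall\oA\exists$.

We first normalize the instance. We eliminate multiplication by (F3) and represent numbers by singletons. Addition becomes a new first fixed point: it is the greatest set of triples of singletons each of which is $(0,0,0)$ or the $f$-image of a member, with $f$ as in Lemma~\ref{lem_t2a}. Note that $f$ is first-order definable from $<$. Call the resulting instance $\theta_1,\ldots,\theta_n,\chi$. We may assume that all formulas are in negation normal form and that all variables are among the set variables $Z_1,\ldots,Z_k$, where $k\ge k_i$ for all $i$. Besides the $P_i$, there are three kinds of \emph{basic} atoms: ``$Z$ is a singleton'', ``$Z\subseteq Z'$'', and ``some element of $Z$ is below some element of $Z'$''.

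The set $\ap$ consists of $\pr x$, propositions $\pr z_1,\ldots,\pr z_k$, and finitely many \emph{tags} introduced below. A trace $t$ determines the valuation $\nm{val}(t)$ that maps $Z_h$ to $\set{j\mid\pr z_h\in t(j)}$. It \emph{has tag} $q$ if $q$ is the only tag in $t(0)$. Quantifier-free formulas can test tags, basic atoms, and equality between components of valuations. A set $M$ of traces is \emph{rich} if it contains every trace $t$ with no tag in $t(0)$. It \emph{stores} $R\subseteq(2^\nats)^r$ \emph{under} $q$ if a trace with tag $q$ belongs to $M$ exactly when the first $r$ components of its valuation form a tuple in $R$.

\smallskip
\noindent\emph{Claim.} Suppose that the value of a set variable $Y$ is rich and stores $R_1,\ldots,R_m$ under tags $q_1,\ldots,q_m$. Suppose that these relations include $P_j$ and its complement for all $j<i$, under known tags. Then one can compute a guard of shape $(\largest,\forall\oA\exists)$ with a unique solution. This solution is rich, stores the complement of $R_\ell$ under $q_\ell$ for each $\ell$, and stores $P_i$ under a fresh tag.
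\smallskip

To prove the claim, we use the subformulas $\xi$ of $\theta_i$ as fresh tags. The guard is
\[
\forall\pi\in X.\ \forall\rho\in Y.\ \exists\pi'\in X.\ \bigwedge\nolimits_q(\text{$\pi$ has tag $q$}\rightarrow c_q),
\]
where $q$ ranges over the $q_\ell$ and the fresh tags. The quantifier-free formula $c_q$ expresses the following.
\begin{itemize}
\item For $q=q_\ell$: the traces $\rho$ and $\pi$ differ.
\item For a basic literal: $\nm{val}(\pi)$ satisfies it.
\item For $P_j(\bar Z)$ or $\neg P_j(\bar Z)$ with $j<i$: let $q_\ell$ be the tag of the complement of $P_j$ in the first case, and of $P_j$ in the second. If $\rho$ has tag $q_\ell$, then the tuple of the first $k_j$ components of $\nm{val}(\rho)$ differs from $\nm{val}(\pi)(\bar Z)$.
\item For $P_i(\bar Z)$: $\pi'$ has tag $\theta_i$, and the first $k_i$ components of $\nm{val}(\pi')$ are $\nm{val}(\pi)(\bar Z)$.
\item For $\xi_0\vee\xi_1$: $\nm{val}(\pi')=\nm{val}(\pi)$, and $\pi'$ has tag $\xi_0$ or $\xi_1$.
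\item For $\xi_0\wedge\xi_1$: $\nm{val}(\pi')=\nm{val}(\pi)$, and $\pi'$ has tag $\xi_1$ if $\pr x_\rho$ holds and tag $\xi_0$ otherwise.
\item For $\exists Z_h.\ \xi_0$: $\pi'$ has tag $\xi_0$, and $\nm{val}(\pi')$ agrees with $\nm{val}(\pi)$ outside $Z_h$.
\item For $\forall Z_h.\ \xi_0$: the same, and $\nm{val}(\pi')(Z_h)=\nm{val}(\rho)(Z_h)$.
\end{itemize}
Let $W$ consist of the traces that have none of these tags, the traces with a tag $q_\ell$ that are not in $Y$, and the traces with a fresh tag $\xi$ whose valuation satisfies $\xi$. Here all predicates have their intended values. Going through the list shows that $W$ is a model. The case $P_i(\bar Z)$ uses that $P_i$ is a fixed point.

Conversely, let $M$ be a model. Its traces with a tag $q_\ell$ are not in $Y$. Let $P$ be the set of tuples formed by the first $k_i$ components of $\nm{val}(t)$, for $t\in M$ with tag $\theta_i$. By induction on $\xi$, every $t\in M$ with tag $\xi$ has a valuation that satisfies $\xi$ when $P_i$ is read as $P$. For literals over $P_j$ with $j<i$, this follows from the assumption on what $Y$ stores. For conjunctions and universal quantifiers, richness lets $\rho$ select either conjunct and any value of $Z_h$. The other cases are immediate. Taking $\xi=\theta_i$ gives $P\subseteq\Gamma_i(P)$, and hence $P\subseteq P_i$. By positivity, $M\subseteq W$.

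Thus $W$ is the unique solution. It is rich, stores the complements as required, and stores $\Gamma_i(P_i)=P_i$ under the tag $\theta_i$. This proves the claim.

We start with $Y_0=X_d$ and $m=0$. For $i=1,\ldots,n$, we apply the claim \emph{twice}, each time with fresh tags and with the previous solution as $Y$. Complementation merely swaps the roles of the tags for $P_j$ and its complement. So the first application keeps both available for all $j<i$ and adds $P_i$. The second one turns this copy of $P_i$ into its complement and adds $P_i$ again. We obtain guards $g_1,\ldots,g_{2n}$ for variables $Y_1,\ldots,Y_{2n}$ such that $Y_{2n}$ stores every $P_i$.

Finally, we extend $\nm{hyp}$ to the basic atoms by their quantifier-free definitions. We translate $P_i(\bar Z)$ by the statement that $Y_{2n}$ has a trace with the tag of $P_i$ whose first $k_i$ components are the sets encoded by the traces for $\bar Z$. Then the instance is in TFA if and only if
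\[
\tsys_\ap\models\exists(Y_1,\largest,g_1).\ \cdots\ \exists(Y_{2n},\largest,g_{2n}).\ \nm{hyp}(\chi).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
If $\shapes$ contains a full shape, combine Theorem~\ref{thm_full} with the known reduction to T3A. In this case the equivalences hold in polynomial time. Otherwise, Lemma~\ref{lem_upper} gives the upper bounds. The lower bounds $\Sigma^1_1$, $\Sigma^0_1$, and \textsc{Tower} are inherited from HyperLTL. The other lower bounds for satisfiability are Lemmas~\ref{lem_s21} and~\ref{lem_s12}. Those for the last two columns follow from Lemmas~\ref{lem_dense}, \ref{lem_t2a}, and~\ref{lem_tfa}.
\end{proof}

\section{Expressiveness}

The translations into $\mm$ in~\cite{RZ} add propositions and change the models. Under standard semantics, neither is necessary. The following result refers to the syntax of Section~\ref{sec_prel}, which includes Boolean combinations.

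\begin{theorem}
\label{thm_expr}
Fix $\ap$ and a set $\shapes$ of shapes, and consider standard semantics. Every $\so$ sentence over $\ap$ has the same models as some $\mm[\shapes]$ sentence over $\ap$ if and only if $\shapes$ contains a full shape. In that case, one fixed guard suffices.
\end{theorem}

\begin{proof}
We may assume $\pr x\in\ap$. Suppose that $\shapes$ contains a full shape. Let $\sim$ be defined by $\X(\pi=\pi')$, and let $g$ be the guard of Lemma~\ref{lem_trans} for $\sim$ and $Z=X_a$. Its solutions are exactly the sets $\set{\sigma_t\,t\mid t\in(2^\ap)^\omega}$, where the letters $\sigma_t$ are arbitrary. Let such a solution represent $\set{t\mid\pr x\in\sigma_t}$. Then every set of traces is represented, and membership of $\pi$ in the represented set is expressed by
\[
\nm{mem}(\pi,X)=\exists\pi'\in X.\ \pr x_{\pi'}\wedge\G\bigwedge\nolimits_{\pr p\in\ap}(\pr p_\pi\leftrightarrow\X\pr p_{\pi'}).
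\]
We guard every set quantifier by $g$. For each quantified $X$, we replace $\exists\pi\in X.\ \phi$ by $\exists\pi\in X_a.\ \nm{mem}(\pi,X)\wedge\phi$. By induction on subformulas, this preserves the models.

Now suppose that $\shapes$ has no full shape. By (F1) and diagonalization, some $L\subseteq\nats$ outside $\Sigma^2_1$ is defined by a third-order formula $\chi(y)$. Eliminate $+$ and $\cdot$ as in Theorem~\ref{thm_full}. Then apply $\nm{hyp}$, with trace quantifiers over $X_a$, with unguarded set quantifiers for families, and with $Y\in\mathcal Y$ translated by $\exists\pi\in X_{\mathcal Y}.\ \pi\approx\pi_Y$. Prefixing $\exists\pi_y\in X_d$ yields a $\so$ sentence that holds on $\set{\emptyset^n\set{\pr x}\emptyset^\omega}$ if and only if $n\in L$. A transition system with this trace set is computable from $n$. So an equivalent $\mm[\shapes]$ sentence would reduce $L$ to TFA, by the translation in the proof of Lemma~\ref{lem_upper}. This contradicts Proposition~\ref{prop_between}.
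\end{proof}

\end{document}
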